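\documentclass[a4paper,aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\prf}[1]{\smallskip\noindent\emph{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Entanglement spectrum and full counting statistics of fermions released from a trap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ non-interacting fermions on a line, prepared in the ground state of a smooth trap with a
single well at the Fermi level, and then released or quenched to another smooth potential. The time is
fixed in semiclassical units, and the subsystem is a finite union of intervals whose endpoints avoid
the classical caustics. We determine the individual levels of the single-particle entanglement spectrum,
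in a window of width proportional to $\ln N$, with errors that vanish as a power of $N$. They are the
roots of an explicit determinant with one row for each Fermi point on the boundary of the subsystem.
The Fermi sea may have split any number of times. We deduce the generating function of the particle
number for $|\mathrm{Re}\,\lambda|<\pi$ and all R\'enyi entropies, including their constant terms.
In this setting, the result confirms the prediction of quantum generalized hydrodynamics.
\end{abstract}

\maketitle

Switching off the trap, or changing its shape, is a standard way to drive a cold atomic gas out of
equilibrium \cite{BDZ}. The mean density then follows a classical equation of motion. The quantum nature
of the state shows in the distribution of the particle number in a subsystem, known as the full counting
statistics (FCS), and in the entanglement of that subsystem. For non-interacting fermions both are fixed
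by one list of numbers, the single-particle entanglement spectrum \cite{PE}.

Much is known in the ground state. Eisler \cite{Eisler} found that the bulk and edge limits of the FCS in
a general trap are those of Gaussian unitary random matrices. Deleporte and Lambert proved these local
limits \cite{DL1}, a central limit theorem for smooth observables \cite{DL2}, and the leading logarithm of
the number variance \cite{DL3}. The leading term of the entropies, which is of Landau--Widom type
\cite{LW}, was obtained recently in Ref.~\cite{MZ}. Constant terms for macroscopic subsystems were
predicted in Refs.~\cite{DSVC,SLMS}. For the FCS of the homogeneous gas and of the harmonic trap, they
follow from Fisher--Hartwig theorems \cite{BW,Charlier}.

Reference~\cite{Eisler} closes by asking what becomes of the FCS after release from a general trap.
A harmonically trapped gas merely rescales \cite{Vicari}. In other cases the boundary of the occupied
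region of phase space, the Fermi contour, is deformed and can fold over, so that the local Fermi sea splits
into several pieces \cite{BAW,DLMS}. Ruggiero, Calabrese, Doyon and Dubail \cite{RCDD} proposed a theory
for this regime, called quantum generalized hydrodynamics. It places a chiral boson on the moving contour
and fixes the short-distance cutoff of the entropy by a Fisher--Hartwig formula. Its support has been
heuristic and numerical.

Here we solve the dynamical problem at any fixed time, before or after folding, for a trap with one well
at the Fermi level and subsystems with no endpoint on a caustic. We prove a quantization rule for the
individual entanglement levels, from which the FCS and the entropies follow. For one interval in a
homogeneous gas such a rule goes back to Slepian \cite{Slepian}, see also Ref.~\cite{SI}. The general rule
describes interference between all the Fermi points and, to our knowledge, has not been predicted.
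It has the form of the secular equation of a quantum graph \cite{KS}, and resembles the singular
Bohr--Sommerfeld rules of Ref.~\cite{CP}. The proof glues together the known eigenfunctions of the
Hilbert transform on several intervals \cite{KP,CH}, once along the contour and once in momentum space.
An independent calculation of the variance then shows that no level has been missed.

We set the mass to one and $\hbar=1/N$. For the power-law traps of Ref.~\cite{Eisler} this is a choice of
units. The trap $V$ is smooth, grows at least like a positive power of $|x|$, and is bounded at infinity,
with all its derivatives, by multiples of the same power. The Fermi energy $\mu$ is fixed by requiring
that the region $p^2/2+V(x)\le\mu$ have area $2\pi$. We assume that $V=\mu$ at exactly two points, and
that $V'\ne0$ there. At time zero the $N$ lowest levels are filled, and $V$ is replaced by a smooth
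potential $V_1$. It is bounded below, and it and all its derivatives grow at most like a fixed power.
Release corresponds to $V_1=0$.

Fix a time $t$, and let $P$ be the projector on the $N$ evolved orbitals. The subsystem $A$ is a fixed
finite union of intervals, possibly unbounded, with distinct finite endpoints $a_j$. Let $Q$ be its
indicator function. We write the eigenvalues of $K_A=QPQ$ as $\zeta_k=1/(1+\ee^{\varepsilon_k})$ and call
the $\varepsilon_k$ the entanglement levels. The generating function of the particle number $N_A$ and the
R\'enyi entropies are
\begin{equation}
\chi(\lambda)=\langle \ee^{i\lambda N_A}\rangle=\prod_k\left[1+(\ee^{i\lambda}-1)\zeta_k\right],\qquad
S_\alpha=\sum_k h_\alpha(\varepsilon_k),\qquad
h_\alpha(\varepsilon)=\frac{\ln[\zeta^\alpha+(1-\zeta)^\alpha]}{1-\alpha},
\end{equation}
with the usual limit at $\alpha=1$. Throughout, $\zeta=1/(1+\ee^{\varepsilon})$ and $\xi=\varepsilon/2\pi$.

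The answer involves only classical data. Label the initial orbit of energy $\mu$ by its angle variable
$\theta\in[0,2\pi)$, which grows uniformly under the motion in $V$. Let $(X(\theta),p(\theta))$ be the
image of the point $\theta$ after moving for a time $t$ in $V_1$. This curve is the Fermi contour.
It encloses a region $\Omega$, whose part above $A$ we call $\Omega_A$. The caustics are the critical values
of $X$, and we assume that no $a_j$ is a caustic. The contour then crosses the lines $x=a_j$ at finitely
many Fermi points $\theta_1,\dots,\theta_n$. We suppose $n>0$.

Put $p_b=p(\theta_b)$ and $\sigma_b=\mathrm{sgn}\,X'(\theta_b)$. The contour runs clockwise, so
$\sigma_b=1$ at the upper end of a piece of the local Fermi sea and $\sigma_b=-1$ at a lower end.
Put $s_b=1$ if the contour enters $A$ at $\theta_b$, and $s_b=-1$ if it leaves. We write $b\sim b'$ if two
Fermi points lie above the same endpoint. With $d(\theta)=2\sin(\theta/2)$, define
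\begin{equation}
\ell_b=\prod_{b'\ne b}|d(\theta_b-\theta_{b'})|^{-s_bs_{b'}},\qquad
m_b=\prod_{b'\sim b,\ b'\ne b}|p_b-p_{b'}|^{-s_bs_{b'}},\qquad
L_b=N\,|X'(\theta_b)|\,\ell_b\, m_b ,
\end{equation}
and $\Lambda=\sum_b\ln L_b=n\ln N+O(1)$. The WKB phase along the contour is
$\phi(\theta)=N\int_0^\theta p\,\dd X-\frac{\pi}{2}\nu(\theta)$. Here the Maslov index $\nu$ increases by
one when $X'$ changes sign in a clockwise turn, and decreases by one in a counterclockwise turn.
Finally, let $\vartheta(\xi)=\arg\Gamma(\frac12+i\xi)$, with $\vartheta(0)=0$, and define the $n\times n$
matrix
\begin{equation}
U_{bb'}(\varepsilon)=\ee^{i\Delta_b(\varepsilon)}\,\mathsf O_{bb'},\qquad
\Delta_b(\varepsilon)=\xi\ln L_b-\vartheta(\xi)-\frac\pi4-s_b\,\phi(\theta_b),
\label{eq:U}
\end{equation}
where
\begin{equation}
\mathsf O_{bb'}=
\begin{cases}
\sqrt{\ell_b\ell_{b'}}\,/\,d(\theta_b-\theta_{b'}) & \text{if } s_b=-1,\ s_{b'}=1,\\
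\sigma_b\sqrt{m_bm_{b'}}\,/\,(p_b-p_{b'}) & \text{if } s_b=1,\ s_{b'}=-1,\ b\sim b',\\
0&\text{otherwise.}
\end{cases}
\label{eq:O}
\end{equation}
We will see that $\mathsf O$ is orthogonal. Its first line describes propagation along the contour, and
its second line propagation along the cuts $x=a_j$. All constants below may depend on $V$, $V_1$, $t$
and $A$.

\stm{Theorem 1} \emph{Under the above assumptions, let $c>0$ be sufficiently small and $N$ large.
Consider the real roots of
\begin{equation}
\det\left[1-U(\varepsilon)\right]=0,\qquad |\varepsilon|\le c\ln N,
\label{eq:rule}
\end{equation}
each counted with multiplicity $\dim\ker[1-U(\varepsilon)]$. They can be matched one-to-one with a subset
of the entanglement levels, so that matched values differ by $O(N^{-c})$. For every $q>0$ there is $c_q>0$
such that the remaining eigenvalues satisfy $\sum[\zeta_k(1-\zeta_k)]^q=O(N^{-c_q})$. In particular,
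every level in a fixed bounded interval is matched.}

\stm{Theorem 2} \emph{Under the same assumptions, for $|\mathrm{Re}\,\lambda|<\pi$ and $\alpha>0$,
\begin{align}
\ln\chi(\lambda)&=i\lambda\frac{N|\Omega_A|}{2\pi}-\frac{\lambda^2}{8\pi^2}\,\Lambda
+\frac n2\ln\left[G\Big(1+\frac{\lambda}{2\pi}\Big)G\Big(1-\frac{\lambda}{2\pi}\Big)\right]+O(N^{-c'}),
\label{eq:fcs}\\
S_\alpha&=\frac1{24}\Big(1+\frac1\alpha\Big)\Lambda+\frac n4\,\Upsilon_\alpha+O(N^{-c'}),\qquad
\Upsilon_\alpha=-\frac1{\pi^2}\int_{-\infty}^{\infty} h_\alpha(\varepsilon)\,\vartheta'(\xi)\,\dd\varepsilon .
\label{eq:ent}
\end{align}
Here $G$ is the Barnes function, and $c'>0$ depends on $\lambda$ or $\alpha$. The first estimate is
uniform on compact subsets of the strip.}
\medskip

The number $\Upsilon_\alpha$ is the constant of the homogeneous gas \cite{JK}. In Eq.~(\ref{eq:ent}), the
factors $|X'(\theta_b)|\ell_b$ are the contribution of the chiral boson and the factors $m_b$ are the
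Fisher--Hartwig cutoff, as proposed in Ref.~\cite{RCDD}. At $t=0$ one recovers the variance predicted in
Ref.~\cite{SLMS}.

Equation~(\ref{eq:fcs}) shows which part of the equilibrium universality survives. Every cumulant beyond
the second tends to $n/4$ times its value for a long interval of the sine process. For example, the fourth
tends to $-3n\zeta_{\mathrm R}(3)/8\pi^4$, where $\zeta_{\mathrm R}$ is the Riemann function, and so counts
the Fermi points. Free flight is a linear shear of phase space. A gas released from a convex trap therefore
has two Fermi points above each endpoint inside the cloud, at all times. For a half-line, $n=2$ and the rule
becomes $\xi\Lambda-2\vartheta(\xi)+N|\Omega_A|\equiv\pi \pmod{2\pi}$. After a fold has passed the
endpoint, $n\ge4$ and the levels depend on the actions of the separate lobes.

We turn to the proofs, starting with the semiclassical input. Call a kernel negligible if all its Schwartz
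seminorms are $O(N^{-\infty})$. The occupied orbitals stay in a bounded region of phase space. At the cost
of changing $O(N)$ eigenvalues by $O(N^{-\infty})$, we may thus take $A$ bounded and cut off the symbol of
the final Hamiltonian outside a large ball. Then $(N^{-1}\partial_x)^mP$ is uniformly bounded for each $m$.

Let $\psi_k$ be the evolved orbital of index $N+k$, so that $-N\le k<0$ are filled. Let $J$ map the
antiperiodic function $\ee^{i(k+1/2)\theta}/\sqrt{2\pi}$ to $\psi_k$ if $|k|\le N^{1/4}$, and to zero
otherwise. Then $\|J\|=1$ and $PJ=J\Pi$, where the projector $\Pi$ on negative frequencies has the kernel
\begin{equation}
\Pi(\theta,\theta')=\frac12\,\delta(\theta-\theta')+\mathrm{p.v.}\,\frac{1}{2\pi i\,d(\theta-\theta')} .
\label{eq:Pi}
\end{equation}
Let $g(x)$ be smooth and supported in a fixed large interval, and let $w(\theta)$ be smooth and
antiperiodic. For a suitable choice of the phases of the $\psi_k$, and some fixed $M$, the following hold
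up to negligible terms:
\begin{gather}
\|gJw-J\,(g\circ X)\,w\|\le CN^{-1}\|g\|_{C^M}\|w\|_{C^M},\label{eq:A}\\
[g,P]=J\left([g\circ X,\Pi]+N^{-1}R_N\right)J^*,\label{eq:B}\\
(Jw)(x)=\sum_{b}\frac{\ee^{i\phi(\theta_b(x))}}{|X'(\theta_b(x))|^{1/2}}
\left[w(\theta_b(x))+N^{-1}r_b(x)\right],\qquad \|r_b\|_{C^1}\le C\|w\|_{C^M}.\label{eq:C}
\end{gather}
In Eq.~(\ref{eq:B}), $g$ is fixed and the kernels $R_N$ are bounded in $C^\infty$. Equation~(\ref{eq:C})
holds near any point that is not a caustic, and $\theta_b(x)$ are the solutions of $X(\theta)=x$.

These facts are standard. By the quantum action-angle theorem, a microlocally unitary Fourier integral
operator maps the Fourier modes to the orbitals near the Fermi level; see Sec.~2 of Ref.~\cite{DL2} and the
references there. The propagator is another such operator. Equations~(\ref{eq:A}) and (\ref{eq:B}) are
Egorov's theorem for their product, and Eq.~(\ref{eq:C}) is its WKB--Maslov form \cite{Semi}.
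Indeed, $\psi_k$ has action $I=1+(k+\frac12)/N$, and its phase $NS(x,I)$ obeys $\partial_IS=\theta$.
Expanding at $I=1$ gives the factor $\ee^{i(k+1/2)\theta}$.

\stm{Lemma 1} \emph{Near any point that is not a caustic,
\begin{equation}
P(x,y)=\sum_b\sigma_b\,\frac{\ee^{i[\phi(\theta_b(x))-\phi(\theta_b(y))]}}{2\pi i\,(x-y)}+O(1).
\label{eq:kernel}
\end{equation}
Moreover, $\sum_k[\zeta_k(1-\zeta_k)]^q=O(\ln N)$ for every $q>0$.}

\prf{Proof} Take $g(x)=x$ near the point, so that $[g,P]$ has the kernel $(x-y)P(x,y)$ there.
Insert Eq.~(\ref{eq:C}) into Eq.~(\ref{eq:B}). With $\theta=\theta_b(x)$ and $\theta'=\theta_{b'}(y)$,
the leading terms are
\[
\ee^{i[\phi(\theta)-\phi(\theta')]}\,\frac{x-y}{2\pi i\,d(\theta-\theta')\,|X'(\theta)X'(\theta')|^{1/2}} .
\]
The fraction equals $\delta_{bb'}\sigma_b/2\pi i+O(x-y)$. Since $\sum_b\sigma_b=0$, the sum of the leading
terms vanishes at $x=y$, and hence so does the remainder. The remainder carries a factor $1/N$, and
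differentiating its phases costs a factor $N$. It therefore has a bounded $x$-derivative and is $O(x-y)$.
This proves Eq.~(\ref{eq:kernel}).

The numbers $\sqrt{\zeta_k(1-\zeta_k)}$ are the singular values of $B=QP(1-Q)$. It suffices to take
$q\le1$, for which the sum $\|\cdot\|_q^q$ of the $q$th powers of the singular values is subadditive.
If $g$ is smooth and $gf=0$, then $gPf=[g,P]f$, which contributes $O(1)$ by Eq.~(\ref{eq:B}).
Using a partition of unity, we need only consider the block of $B$ with both arguments near one endpoint,
say $y<0<x$. The part with $x<1/N$ contributes $O(1)$: after rescaling $x$ by $N$, it maps boundedly into
every Sobolev space on $(0,1)$. Split the rest into $O(\ln N)$ parts with $x\in(s,2s)$.
By Eqs.~(\ref{eq:B}) and (\ref{eq:C}), $(x-y)P(x,y)$ is a rapidly convergent sum of products of a bounded
function of $x$ and a bounded function of $y$. The kernel $1/(x-y)$ on $(s,2s)\times(-\infty,0)$ has
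rapidly decaying singular values, which by scaling do not depend on $s$. Each part thus contributes $O(1)$.
\done

Equation~(\ref{eq:kernel}) also gives the bulk scaling limit at time $t$. It is the sine kernel, up to a
phase factor, where there are two Fermi points, and the kernel of a split Fermi sea elsewhere in the cloud.

It is convenient to make the contour horizontal near the Fermi points. Place an endpoint at $x=0$, and let
$p_b(x)$ be the nearby branches of the contour. Consider the Hamiltonian
\[
f(x,p)=g(x)\sum_b\beta_b(p)\int_0^x[p_b(x')-p_b]\,\dd x' .
\]
Here $g$ is a cutoff equal to one near $0$, and the $\beta_b$ are cutoffs with disjoint supports, equal to
one near $p_b$. Since $f=O(x^2)$, its flow fixes every point of the line $x=0$. For small $x$, the flow at
time one sends $(x,p_b(x))$ to $(x,p_b)$. Let $\hat f$ be the Weyl quantization of $f$ and
$W=\ee^{-iN\hat f}$. Near a Fermi point, $W$ acts as multiplication by a phase that equals one at $x=0$.
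Thus $WPW^*$ obeys Eqs.~(\ref{eq:A})--(\ref{eq:C}) for the new contour, with the same $\theta_b$, $p_b$,
$X'(\theta_b)$ and $\phi(\theta_b)$.

In the variables $u=Nx$ and $u'=Ny$, the kernel of $\hat f$ is $\check f((u+u')/2N,u-u')$, where
$\check f$ is the inverse Fourier transform of $f$ in $p$. On the quadrants $uu'<0$ we have
$|u+u'|\le|u-u'|$, so this is $N^{-2}$ times a function with bounded Schwartz seminorms. Hence
$\|[\hat f,Q]\|_1=O(N^{-2})$ and $\|W^*QW-Q\|_1=O(N^{-1})$. By Lidskii's inequality, passing from $P$ to
$WPW^*$ changes the list of the $\zeta_k$ by $O(N^{-1})$ in $\ell^1$.

We do this at every endpoint, and assume in Lemmas 2 and 4 that it has been done. Let $\mathcal S_j$ be
the set of occupied momenta above $a_j$, and $P_j$ the projector on these momenta. Near $a_j$,
Eq.~(\ref{eq:kernel}) now reads
\begin{equation}
P(x,y)=P_j(x,y)+O(1),\qquad
P_j(x,y)=\sum_{b\text{ above }a_j}\sigma_b\,\frac{\ee^{iNp_b(x-y)}}{2\pi i\,(x-y)} .
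\label{eq:flat}
\end{equation}
We separate short and long distances at the scale $\delta=N^{-\kappa}$. Applying
Eqs.~(\ref{eq:A})--(\ref{eq:C}) with cutoffs at the scales $\delta$ or $\delta^2$ produces errors
$N^{-1}\delta^{-M'}$ with a fixed $M'\ge2$. We choose $\kappa>0$ so small that these are $O(\delta)$.

\stm{Lemma 2} \emph{With $\gamma$ the Euler constant,
$4\pi^2\sum_k\zeta_k(1-\zeta_k)=\Lambda+n(1+\gamma)+O(\delta)$.}

\prf{Proof} The sum is the integral of $|P(x,y)|^2$ over $A\times A^c$. Consider first the square of side
$\delta$ in this set with a corner at $(a_j,a_j)$. Replacing $P$ by $P_j$ there costs $O(\delta)$, because
$P_j=O(1/|x-y|)$. Since $\sum_b\sigma_b=0$,
\[
4\pi^2|P_j(x,y)|^2=-\sum_{b\ne b'}\sigma_b\sigma_{b'}\frac{1-\cos N(p_b-p_{b'})(x-y)}{(x-y)^2}.
\]
For $k>0$ one has
\[
\int_0^\delta\!\dd x\int_{-\delta}^0\!\dd y\,\frac{1-\cos k(x-y)}{(x-y)^2}
=\ln\frac{k\delta}{2}+1+\gamma+O\Big(\frac1{k\delta}\Big).
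\]
As $\sigma_b\sigma_{b'}=s_bs_{b'}$ for $b\sim b'$, the squares together contribute
$\sum_b[\ln(Nm_b\delta/2)+1+\gamma]+O(\delta)$ to the left side of the lemma.

For the remaining region, take $g(x)=x$ on an interval containing $A$ and the cloud.
Equations~(\ref{eq:A}) and (\ref{eq:B}) evaluate $\Tr g_1[g,P]g_2[g,P]$ for smooth $g_1,g_2$.
By Fourier expansion, for smooth $F$ vanishing near the diagonal,
\[
4\pi^2\iint F\,|P|^2\,\dd x\,\dd y=\iint\frac{F(X(\theta),X(\theta'))}{d(\theta-\theta')^2}\,\dd\theta\,\dd\theta'
+O\big(N^{-1}\|F/(x-y)^2\|_{C^{M''}}\big)
\]
with a fixed $M''$. Bound the indicator of the region from above and below by such functions, with
transition zones of width $\delta^2$. These zones contribute $O(\delta)$ on the right.

We are left with the integral of
$d(\theta-\theta')^{-2}=\partial_\theta\partial_{\theta'}\ln|d(\theta-\theta')|$ over $E\times E^c$, where
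$E=X^{-1}(A)$. Up to an error $O(\delta)$, the excluded set consists of a square of side
$\delta/|X'(\theta_b)|$ at each corner $(\theta_b,\theta_b)$. Evaluating the logarithm at the corners gives
$\sum_b\ln(2\ell_b|X'(\theta_b)|/\delta)+O(\delta)$. Adding the two contributions proves the lemma.
\done

Next we recall the eigenfunctions of the chiral problem \cite{KP,CH}, in the form of a scattering
relation. We need them on the circle, and also on the line, where $d(y)=y$ in Eq.~(\ref{eq:Pi}).

\stm{Lemma 3} \emph{Let $E$ be a finite union of arcs or bounded intervals with distinct endpoints $y_b$.
Put $\tau_b=1$ at left ends, $\tau_b=-1$ at right ends, and
$l_b=\prod_{b'\ne b}|d(y_b-y_{b'})|^{-\tau_b\tau_{b'}}$. The matrix $\sqrt{l_bl_{b'}}/d(y_b-y_{b'})$, with
$b$ a right end and $b'$ a left end, is orthogonal. Given $\xi\in\mathbb R$ and numbers $c_b$ at the left
ends, define $c_b$ at the right ends by applying this matrix. Then there is a function $w$ supported in $E$,
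smooth in its interior, such that $\Pi w=\zeta w$ on $E$ and, in $E$ near $y_b$,
\begin{equation}
w(y)=|y-y_b|^{-1/2}\left(\frac{|y-y_b|}{l_b}\right)^{i\tau_b\xi}\big[c_b+O(y-y_b)\big].
\label{eq:w}
\end{equation}
The bracket is smooth.}

\prf{Proof} Let $r(y)=\pm\prod_bd(y-y_b)^{\tau_b}$, with the sign that makes it positive on $E$.
Near $y_b$ one has $r\simeq(|y-y_b|/l_b)^{\tau_b}$ in $E$. For two left ends $b,b'$, the residues of
$r(y)/[d(y-y_b)d(y-y_{b'})]$ sum to zero (over one period, on the circle). This is the orthogonality
relation.

On each component of $E$, $r$ runs from $0$ to $\infty$. As a rational function of $y$ or $\ee^{iy}$, its
degree is the number of components. It is therefore increasing on $E$ and takes positive values nowhere
else in the complex plane. Hence
\[
\Phi(y)=(-r(y))^{1/2+i\xi}\sum_{\tau_b=1}\frac{c_b\sqrt{l_b}}{d(y-y_b)}
\]
is holomorphic off $E$ and decays at infinity. Define $w$ on $E$ by the same formula with $r$ in place of
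$-r$. It obeys Eq.~(\ref{eq:w}). The boundary values $\Phi_\pm$ from above and below agree off $E$, and
equal $\mp i\ee^{\pm\pi\xi}w$ on $E$. Thus $\Phi_--\Phi_+=2i\cosh(\pi\xi)\,w$ everywhere. The functions
$\Phi_\pm$ lie in the Hardy spaces of any exponent between $1$ and $2$, with $\Pi\Phi_+=0$ and
$\Pi\Phi_-=\Phi_-$. So $\Pi w=\Phi_-/(2i\cosh\pi\xi)$, which equals $\zeta w$ on $E$.
\done

We now glue these solutions. Let $Q_j$ be the indicator of the half-line that agrees with $A$ near $a_j$.
For $b$ above $a_j$, put
\[
e_b(x)=\ee^{iNp_b(x-a_j)},\qquad f_b(x)=Q_j(x)\,|x-a_j|^{-1/2+is_b\xi}.
\]

\stm{Lemma 4} \emph{Let $c$ be small enough, $|\varepsilon|\le c\ln N$, and $U(\varepsilon)v=v$ with
$|v|=1$. There is $u\in L^2(\mathbb R)$ with $\|(K_A-\zeta)u\|=O(N^{-\kappa/5})$. In the $L^2$ norm of each
window $\delta/4<|x-a_j|<\delta/2$, it equals $\sum_bC_be_bf_b+o(1)$, summed over $b$ above $a_j$.
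Here $C_b$ is $v_b$ times a phase factor that does not depend on $v$ and has $\varepsilon$-derivative
$O(\ln N)$.}

\prf{Proof} The functions of Lemma 3 are explicit, and every constant below is at most
$C\ee^{C|\varepsilon|}\le CN^{Cc}$. We suppress this factor until the end. Errors are in $L^2$ unless stated
otherwise.

Let $\eta$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. Put
$\eta_j(x)=\eta((x-a_j)/\delta)$. For $b$ above $a_j$, define
\[
k_b(x,y)=\sigma_b\,\frac{\eta_j(y)-\eta_j(x)}{2\pi i\,(x-y)},\qquad
z_b(x)=e_b(x)\int k_b(x,y)f_b(y)\,\dd y .
\]
With the origin at $a_j$, the kernel $k_b$ is $O(1/(\delta+|x|+|y|))$ and vanishes unless
$\min(|x|,|y|)<2\delta$. One finds
\begin{equation}
\|\partial_y^mk_b(\cdot,y)\|\le\frac{C\delta^{1/2}}{(\delta+|y|)^{1+m}}\quad(m=0,1),\qquad
|z_b(x)|\le\frac{C\delta^{1/2}}{\delta+|x|}.
\label{eq:kb}
\end{equation}
We show that the long-distance and the short-distance solutions, once cut off, fail to be eigenfunctions by
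multiples of the same functions $Qz_b$.

For long distances, apply Lemma 3 on the circle to $E=X^{-1}(A)$. Here $\tau_b=s_b$ and $l_b=\ell_b$.
Choose $c_b=v_b$ for $s_b=1$, so that $c_b=(\mathsf Ov)_b$ for $s_b=-1$. Put
$\rho=\sum_j\eta_j\circ X$ and $u_0=J(1-\rho)w$. Then
\[
Pu_0=J(1-\rho)\Pi w-J[\Pi,\rho]w .
\]
The function $(1-\rho)\Pi w$ is $\zeta(1-\rho)w$ plus a smooth function supported in $E^c$. Both vanish
where $X$ is within $\delta$ of an endpoint. By Eq.~(\ref{eq:A}), up to $O(\delta)$, the function $u_0$
vanishes outside $A$ and in the windows, and $QJ(1-\rho)\Pi w=\zeta u_0$.

The smooth function $[\Pi,\rho]w$ is bounded by $C\delta^{1/2}/(\delta+D)$, where $D$ is the distance to the
nearest $\theta_b$. We may thus cut it off smoothly at $D\sim\delta^{1/2}$, at a cost $O(\delta^{1/4})$.
By Eq.~(\ref{eq:kb}) the same holds for $z_b$. For $\theta$ that close to $\theta_b$, the integral over
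$\theta'$ outside a fixed neighborhood of $\theta_b$ is pointwise $O(1)$. Inside this neighborhood,
substitute $x=X(\theta)$ and $y=X(\theta')$. Linearizing $X$ and $d$, and keeping the leading term of
Eq.~(\ref{eq:w}), changes the integrand by $O((|x|+|y|)\,|k_b|\,|y|^{-1/2})$. This also integrates to
$O(1)$, as does the extension of the $y$-integral to infinity. A pointwise error $O(1)$ on a set of length
$\delta^{1/2}$ has norm $O(\delta^{1/4})$. Equations~(\ref{eq:A}) and (\ref{eq:C}) now give
\begin{equation}
(QP-\zeta)u_0=-Q\sum_bC_bz_b+O(\delta^{1/4}),\qquad
C_b=c_b\,\ee^{i\phi(\theta_b)}\big(|X'(\theta_b)|\,\ell_b\big)^{-is_b\xi}.
\label{eq:far}
\end{equation}

For short distances, let $a_j=0$ be a left endpoint of $A$, so that $s_b=\sigma_b$. Right endpoints follow
by the reflection $(x,p)\to(-x,-p)$, which accounts for the factor $\sigma_b$ in Eq.~(\ref{eq:O}).
In momentum space, $Q_j$ acts as $\Pi$ and $P_j$ as the indicator of $\mathcal S_j$. Apply Lemma 3 on the
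line to $E=\mathcal S_j$, where $\tau_b=-s_b$ and $l_b=m_b$. Call the function $w_j$ and its coefficients
$\tilde c_b$. Choose $\tilde c_b=v_b$ for $s_b=-1$, so that $\tilde c_b=(\mathsf Ov)_b$ for $s_b=1$.
Then
\[
u_j(x)=\frac{\sqrt N\,\ee^{\pi\xi/2}}{|\Gamma(\frac12+i\xi)|}\;Q_j(x)\int w_j(p)\,\ee^{iNpx}\,\dd p
\]
satisfies $Q_jP_ju_j=\zeta u_j$. Its asymptotics come from the endpoint singularities of $w_j$, through
$\int_0^\infty k^{-1/2+i\xi}\ee^{ikx}\dd k=\Gamma(\frac12+i\xi)\,\ee^{i\pi/4-\pi\xi/2}x^{-1/2-i\xi}$ and the
complex conjugate formula. Pointwise,
\begin{equation}
u_j=\sum_b\tilde C_be_bf_b+O\Big(\frac{|x|^{-1/2}}{1+N|x|}\Big),\qquad
\tilde C_b=\tilde c_b\,(Nm_b)^{is_b\xi}\,\ee^{-is_b[\vartheta(\xi)+\pi/4]}.
\label{eq:uj}
\end{equation}

For $|y|<2\delta$ we have $\|P(\cdot,y)-P_j(\cdot,y)\|=O(1)$. For $x$ near $0$ this is
Eq.~(\ref{eq:flat}). For other $x$, $P_j=O(1/|x|)$, while $P(x,y)=-[g,P](x,y)$ for a fixed cutoff $g$, and
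Eqs.~(\ref{eq:B}) and (\ref{eq:C}) apply. Since $\|\eta_ju_j\|_{L^1}=O(\delta^{1/2})$, it follows that
\[
(QP-\zeta)\,\eta_ju_j=Q[P_j,\eta_j]u_j+O(\delta^{1/2}).
\]
The kernel of $[P_j,\eta_j]$ is $\sum_be_b(x)k_b(x,y)\bar e_b(y)$. Insert Eq.~(\ref{eq:uj}). Its error term
has $L^1$ norm $O(N^{-1/2})$ and contributes $O((N\delta)^{-1/2})$, by Eq.~(\ref{eq:kb}). The terms
containing $\bar e_be_{b'}$ with $b\ne b'$ obey the same bound, as one sees by estimating the range
$|y|<1/N$ directly and integrating by parts once in the rest. Since $(N\delta)^{-1}\le\delta$,
\begin{equation}
(QP-\zeta)\,\eta_ju_j=Q\sum_{b\text{ above }a_j}\tilde C_bz_b+O(\delta^{1/2}).
\label{eq:near}
\end{equation}

By Eqs.~(\ref{eq:far}) and (\ref{eq:uj}), $C_b=\tilde C_b$ is equivalent to
$c_b=\ee^{is_b\Delta_b}\tilde c_b$. For either sign of $s_b$ this reads
$v_b=\ee^{i\Delta_b}(\mathsf Ov)_b$, which is our hypothesis. The main terms of Eqs.~(\ref{eq:far}) and
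(\ref{eq:near}) therefore cancel for $u=u_0+\sum_j\eta_ju_j$. The total error $N^{Cc}\delta^{1/4}$ is
$O(N^{-\kappa/5})$ for small $c$. The form of $u$ in the windows is given by Eq.~(\ref{eq:uj}).
\done

The last ingredient is the usual trace formula for a quantum graph \cite{KS}.

\stm{Lemma 5} \emph{Let $F$ be analytic and exponentially decaying in a strip around the real axis.
For some $c'>0$, its sum over the roots (\ref{eq:rule}) is
\begin{equation}
\sum F(\varepsilon)=\frac1{4\pi^2}\int_{-\infty}^{\infty}F(\varepsilon)\,
\big[\Lambda-n\vartheta'(\xi)\big]\,\dd\varepsilon+O(N^{-c'}).
\label{eq:sum}
\end{equation}
Any interval of length $1/\ln N$ contains at most $n$ roots.}

\prf{Proof} For $|\mathrm{Re}\,\varepsilon|\le c\ln N$ and $|\mathrm{Im}\,\varepsilon|\le1$, the
$\Delta_b$ are analytic, and Stirling's formula gives
\begin{equation}
\Delta_b'(\varepsilon)=\frac{\ln N}{2\pi}+O(\ln\ln N).
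\label{eq:speed}
\end{equation}
For real $\varepsilon$ the matrix $U$ is unitary, by Lemma 3. The derivatives of its $n$ eigenphases are
weighted averages of the $\Delta_b'$. This gives the last statement.

Roots occur when an eigenphase passes a multiple of $2\pi$. By the Fourier series of the sawtooth function,
their counting function is, up to a constant,
\[
\frac1{2\pi}\sum_b\Delta_b(\varepsilon)+\frac1\pi\,\mathrm{Im}\sum_{m\ge1}\frac{\Tr U(\varepsilon)^m}{m},
\]
and the series converges boundedly. The first term gives Eq.~(\ref{eq:sum}), since the tails of the integral
beyond $c\ln N$ are bounded by a negative power of $N$. For the second term, we may take $F$ real on the real
axis. Integrate by parts, and shift the path in each $\int F'\,\Tr U^m\,\dd\varepsilon$ upwards by a small
fixed $y_0$. Equation~(\ref{eq:speed}) gives $\|U(\varepsilon+iy)\|\le N^{-y/4\pi}$. The top side thus
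contributes $O(N^{-my_0/4\pi})$. The vertical sides contribute $O(1/m)$ times the maximum of $|F'|$ on them,
which is a negative power of $N$. Both bounds can be divided by $m$ and summed.
\done

To evaluate Eq.~(\ref{eq:sum}) we use, for real $s$,
\begin{equation}
\int_{-\infty}^\infty\frac{\vartheta'(\xi)\,\dd\varepsilon}{4\cosh^2[(\varepsilon-s)/2]}
=\mathrm{Re}\,(\ln G)''\Big(1+\frac{is}{2\pi}\Big),\qquad (\ln G)''(1)=-1-\gamma .
\label{eq:barnes}
\end{equation}
To see this, insert Gauss's formula
$\vartheta'(\xi)=\int_0^\infty[\ee^{-y}/y-\cos(\xi y)/(2\sinh(y/2))]\,\dd y$. With $z=is/2\pi$, the left side
becomes the real part of $\int_0^\infty[\ee^{-y}/y-y\ee^{-zy}/(4\sinh^2(y/2))]\,\dd y$. One integration by
parts turns this into $\Psi(1+z)+z\Psi'(1+z)-1=(\ln G)''(1+z)$, where $\Psi=\Gamma'/\Gamma$.

\prf{Proof of Theorem 1} We first work with the flattened contour. Group the roots into clusters by joining
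neighbors that are closer than $3N^{-c}$. By Lemma 5, each cluster has at most $n$ members, and there are
$O(\ln^2N)$ roots in all. Choose an orthonormal basis of $\ker(1-U)$ at each root. If $v$ and $v'$ belong to
distinct roots $\varepsilon,\varepsilon'$ of one cluster, the identity
$\langle\mathsf Ov,\mathsf Ov'\rangle=\langle v,v'\rangle$ gives
\[
\sum_b\bar v_bv'_b\,\frac{\ee^{i[\Delta_b(\varepsilon)-\Delta_b(\varepsilon')]}-1}{\varepsilon-\varepsilon'}=0 .
\]
By Eq.~(\ref{eq:speed}), this implies $\langle v,v'\rangle=o(1)$. The vectors of a cluster are thus almost
orthonormal.

Let $u^{(l)}$ be the corresponding functions from Lemma 4. On the windows, the functions $e_bf_b$ have
squared norm $\ln2$ and overlaps $o(1)$. They, and the phase factors in $C_b$, vary by $o(1)$ across a
cluster. Therefore $\|\sum_l\alpha_lu^{(l)}\|^2\ge\frac12\sum_l|\alpha_l|^2$ for all coefficients
$\alpha_l$.

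Enlarge the interval spanned by each cluster by $N^{-c}$ on both sides. These intervals are disjoint. Since
$|\dd\zeta/\dd\varepsilon|\ge N^{-c}/5$ on them, the spectral component of $u^{(l)}$ outside its interval has
norm $O(N^{2c-\kappa/5})$. This tends to zero for small $c$. Each interval thus contains at least as many
entanglement levels as roots, which provides the matching.

Now apply Lemma 5 to $F=\zeta(1-\zeta)=1/(4\cosh^2(\varepsilon/2))$. By Eq.~(\ref{eq:barnes}), the matched
eigenvalues contribute $[\Lambda+n(1+\gamma)]/4\pi^2$ to $\sum_k\zeta_k(1-\zeta_k)$, up to a negative power
of $N$. By Lemma 2, this is already the whole sum. The unmatched eigenvalues therefore satisfy
$\sum\zeta_k(1-\zeta_k)=O(N^{-c_1})$ for some $c_1>0$.

This bound and the matching survive a change $O(N^{-1})$ of the eigenvalues in $\ell^1$, so they hold for
the original $P$. Finally, Lemma 1 gives for the unmatched eigenvalues
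\[
\sum[\zeta_k(1-\zeta_k)]^q\le CN^{-c_1q/2}\sum[\zeta_k(1-\zeta_k)]^{q/2}=O(N^{-c_1q/2}\ln N).
\]
\done

\prf{Proof of Theorem 2} By Theorem 1, Eq.~(\ref{eq:sum}) also holds for the sum of $F$ over all
entanglement levels. The choice $F=h_\alpha$ gives Eq.~(\ref{eq:ent}), because
$\int h_\alpha\,\dd\varepsilon=\pi^2(1+1/\alpha)/6$.

For the FCS take $F=\ln[1+(\ee^{i\lambda}-1)\zeta]-i\lambda\zeta$, whose sum is
$\ln\chi(\lambda)-i\lambda\langle N_A\rangle$. It satisfies the hypothesis of Lemma 5 locally uniformly in
$|\mathrm{Re}\,\lambda|<\pi$. For real $s=i\lambda$, both $F$ and $\partial_sF$ vanish at $s=0$, and
$\partial_s^2F=1/(4\cosh^2[(\varepsilon-s)/2])$. Integrating Eq.~(\ref{eq:barnes}) twice gives the second
and third terms of Eq.~(\ref{eq:fcs}). This evaluation of the integral extends to the strip by analyticity.

It remains to find the mean. For a smooth compactly supported symbol $f$ one has
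$\Tr P\hat f=\frac N{2\pi}\int_\Omega f+O(N^{-1})$, with a constant controlled by finitely many derivatives
of $f$. Indeed, Egorov's theorem for the Weyl quantization has an error $O(N^{-2})$, so we may take $t=0$.
With $H=p^2/2+V$, split $f$ into three parts: one that vanishes near the contour, a Poisson bracket with $H$,
and a function of $H$ supported near $\mu$. For the first, the formula holds to all orders. For the second,
the integral vanishes, and the operator is a commutator with the Hamiltonian up to $O(N^{-2})$. For the
third, the formula is the midpoint rule applied to the Bohr--Sommerfeld condition, whose error is
$O(N^{-2})$ per level.

Apply this to $Q(1-\sum_j\eta_j)$, cut off at large momenta. Within $2\delta$ of the endpoints, use
$P(x,x)=\frac N{2\pi}\sum_b\sigma_bp_b(x)+O(1)$, which follows from Eq.~(\ref{eq:kernel}). The result is
$\langle N_A\rangle=N|\Omega_A|/2\pi+O(\delta)$, for $\kappa$ small enough.
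\done

To summarize, for a smooth trap with one well at the Fermi level, the entanglement levels at a fixed time
after a release or quench obey the rule (\ref{eq:rule}), provided that no endpoint of the subsystem lies on
a caustic. The mean density of the roots gives the FCS and the entropies with their constant terms.
The Bose--Fermi mapping \cite{Girardeau} preserves the distribution of positions at all times, so
Eq.~(\ref{eq:fcs}) holds for the Tonks--Girardeau gas as well.

Two regimes are not covered. When an endpoint approaches a caustic, two Fermi points merge, and one expects
a crossover to the Airy statistics of Ref.~\cite{Eisler}. When the time grows with $N$ in an anharmonic
$V_1$, the number of Fermi points generally grows too, and our estimates are not uniform in it. It would also
be natural to use the matrix $U$ to study the one-body density matrix of the Tonks--Girardeau gas after
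folding. That quantity is related to the point $\lambda=\pi$, where the interference between the Fermi
points no longer averages out.

\begin{thebibliography}{99}
\bibitem{BDZ} I. Bloch, J. Dalibard, and W. Zwerger, Rev. Mod. Phys. \textbf{80}, 885 (2008).
\bibitem{PE} I. Peschel and V. Eisler, J. Phys. A \textbf{42}, 504003 (2009).
\bibitem{Eisler} V. Eisler, Phys. Rev. Lett. \textbf{111}, 080402 (2013).
\bibitem{DL1} A. Deleporte and G. Lambert, arXiv:2109.02121.
\bibitem{DL2} A. Deleporte and G. Lambert, arXiv:2304.12275.
\bibitem{DL3} A. Deleporte and G. Lambert, arXiv:2405.07796.
\bibitem{LW} H. J. Landau and H. Widom, J. Math. Anal. Appl. \textbf{77}, 469 (1980).
\bibitem{MZ} P. Ma and D. Zheng, arXiv:2610.29076.
\bibitem{DSVC} J. Dubail, J.-M. St\'ephan, J. Viti, and P. Calabrese, SciPost Phys. \textbf{2}, 002 (2017).
\bibitem{SLMS} N. R. Smith, P. Le Doussal, S. N. Majumdar, and G. Schehr, arXiv:2008.01045;
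arXiv:2106.05014.
\bibitem{BW} E. Basor and H. Widom, J. Funct. Anal. \textbf{50}, 387 (1983).
\bibitem{Charlier} C. Charlier, arXiv:1706.03579.
\bibitem{Vicari} E. Vicari, Phys. Rev. A \textbf{85}, 062324 (2012).
\bibitem{BAW} E. Bettelheim, A. G. Abanov, and P. Wiegmann, Phys. Rev. Lett. \textbf{97}, 246402 (2006).
\bibitem{DLMS} D. S. Dean, P. Le Doussal, S. N. Majumdar, and G. Schehr, EPL \textbf{126}, 20006 (2019).
\bibitem{RCDD} P. Ruggiero, P. Calabrese, B. Doyon, and J. Dubail, Phys. Rev. Lett. \textbf{124}, 140603
(2020); arXiv:2107.05655.
\bibitem{Slepian} D. Slepian, J. Math. and Phys. \textbf{44}, 99 (1965).
\bibitem{SI} R. S\"usstrunk and D. A. Ivanov, arXiv:1208.5845.
\bibitem{KS} T. Kottos and U. Smilansky, Ann. Phys. (N.Y.) \textbf{274}, 76 (1999).
\bibitem{CP} Y. Colin de Verdi\`ere and B. Parisse, Commun. Math. Phys. \textbf{205}, 459 (1999).
\bibitem{KP} W. Koppelman and J. D. Pincus, Math. Z. \textbf{71}, 399 (1959).
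\bibitem{CH} H. Casini and M. Huerta, Class. Quantum Grav. \textbf{26}, 185005 (2009).
\bibitem{JK} B.-Q. Jin and V. E. Korepin, J. Stat. Phys. \textbf{116}, 79 (2004).
\bibitem{Semi} M. Zworski, \emph{Semiclassical Analysis} (AMS, Providence, 2012); V. P. Maslov and
M. V. Fedoriuk, \emph{Semi-Classical Approximation in Quantum Mechanics} (Reidel, Dordrecht, 1981).
\bibitem{Girardeau} M. Girardeau, J. Math. Phys. \textbf{1}, 516 (1960).
\end{thebibliography}

\end{document}
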